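# Adversarial Assistive Dueling Bandits: Horizon-Optimal Regret for Assisting Steady No-Regret Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In an assistive dueling bandit, an assistant repeatedly offers two of $K$ arms to a learning human. It sees her choice but never a reward. Bedaywi et al. [2026] solved this problem for fixed reward distributions. They also showed that a no-regret human cannot in general be assisted once rewards change, and asked for a model in which she can.

We show that one further property of the human suffices, however the rewards in $[0,1]$ change. Call her **$g$-steady** if, on each pair shown $n$ times, both her regret and the total movement of her choice probability are at most $g(n)$ in expectation. A human who runs EXP3 on each pair is steady with $g(n)=10\sqrt n$. For this $g$ and every fixed $K\ge3$, the minimax pseudo-regret is $\Theta(T^{2/3})$ against an oblivious adversary and $\Theta(T^{6/7})$ against an adaptive one. In the oblivious case we also determine the rate for general concave $g$, and show that either the regret budget or the movement budget alone forces it. Our upper bounds are polynomial in $K$. We do not determine the optimal dependence on $K$.

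## 1 Introduction

A recommender system learns from people who are themselves still learning. The assistive dueling bandit of Bedaywi et al. [2026] captures this with one assumption: on every pair of options, the user has low regret. When rewards are i.i.d., an assistant that only watches her choices can guide her to the best of $K$ options almost as fast as she could find it alone.

The value of an option rarely stays fixed. Tastes drift, products change, and other agents react to what the user does. A lone learner can cope with all of this, since adversarial bandits admit $\sqrt T$ regret [Auer et al., 2002]. Assistance appears to be more fragile. Bedaywi et al. prove that an oblivious adversary forces linear regret even when the human always picks the better arm offered, and they leave open whether any model of co-learning survives changing rewards. We take up that question:

*When can an assistant that never sees a reward turn a user's pairwise no-regret guarantees into a guarantee against all arms, if rewards change arbitrarily?*

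**Steady Humans.** The human in the impossibility result changes her mind from round to round, in step with the rewards. An incremental learner instead adjusts her choice probabilities a little after each experience. We therefore bound their total movement by the same function $g$ that bounds her regret. Her algorithm remains unknown, her preferences may be cyclic, and her experience with one pair may affect her behavior on another.

For fixed $K\ge3$ and humans with square-root bounds, the resulting rates are as follows.

| Rewards | Assumption on the human | Minimax regret | Source |
|---|---|---|---|
| i.i.d. | low regret, with high probability | $\tilde\Theta(\sqrt T)$ | Bedaywi et al. |
| oblivious | low regret | $\Theta(T)$ | Bedaywi et al. |
| oblivious | low regret and movement | $\Theta(T^{2/3})$ | Theorems 4.1, 4.3 |
| adaptive | low regret and movement | $\Theta(T^{6/7})$ | Theorems 4.2, 4.4 |

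**Algorithm Design for Changing Rewards.** With fixed rewards, an arm that wins many comparisons cannot be much worse than its opponent. This fails when rewards change. A human who correctly prefers $i$ to $j$ for a long time accumulates negative regret, or *credit*. She can then prefer $i$ incorrectly for just as long. Her guarantee constrains only the entire history of a pair.

Our assistants therefore give each pair a single role for all time. They fix one knockout bracket, so that two arms can meet at only one node. The pairwise guarantees then add up along the path from any arm to the root. Only one match can be played per round, and steadiness lets the assistant fill in the others from earlier choices.

Credit also drives the lower bounds. A pair that is tested too rarely can hide a better arm. A pair that is tested too often earns credit, which the human can later spend in a preference cycle.

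## 2 Related Work

The setting and the pairwise regret assumption are due to Bedaywi et al. [2026], who obtain regret $\tilde O(Kg(T/K))$ for i.i.d. rewards. Their Proposition 2 is the impossibility result above. They also prove a $T^{2/3}$ rate for *strong* regret, which charges for both arms shown. Our lower bounds charge only for the arm chosen. Other work on learning from a learner assumes fixed rewards [Chan et al., 2019, Yao et al., 2022, Abdel Sadek et al., 2026]. The last of these observes that copying the learner's previous action inherits her regret. Lemma 2 shows that copying also works through a bracket under changing rewards, if she is steady.

Ananthakrishnan et al. [2026] identify stability of the human as a useful property in online assistance games. Their assistant observes rewards, and they design the human's algorithm. Here the assistant sees no rewards and must work with every steady human.

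Adversarial dueling bandits assume a link between current rewards and comparison outcomes, or measure regret in the outcomes themselves [Ailon et al., 2014, Gajane et al., 2015, Saha et al., 2021]. Liu et al. [2026] study adversarial utilities with Plackett–Luce rankings, which they invert to estimate utilities. Their positive bandit results require utilities of sublinear variation. We assume neither a link function nor a bound on reward variation.

Several of our tools are known. Summing binary regrets along a tree underlies the filter tree [Beygelzimer et al., 2009] and tree aggregation of experts [Kapralov and Panigrahy, 2011]. Probing at a random time in each block is a standard bandit technique [Awerbuch and Kleinberg, 2008]. Sliding-window estimation under a variation budget is also standard, and is used by Liu et al. [2026].

## 3 Preliminaries

### 3.1 Notation

We write $[N]=\{1,\dots,N\}$. Pairs of arms are unordered. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

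### 3.2 The Adversarial Assistive Dueling Bandit Setting

**Interaction Protocol.** There are $K\ge2$ arms and a known horizon $T$. In round $t$:

1. The environment sets mean rewards $\mu_t\in[0,1]^K$.
2. The assistant selects a pair $S_t$, using only earlier choices and its own randomness.
3. The human sets $p_t\in[0,1]$. Her choice $i_t$ is the lower-indexed arm of $S_t$ if $U_t\le p_t$, and the other arm otherwise. Here $U_t$ is a fresh uniform variable on $[0,1]$.
4. She receives a reward in $[0,1]$ with mean $\mu_t(i_t)$. The assistant sees only $i_t$.

The probability $p_t$ may depend on everything so far, including $\mu_t$, $S_t$ and private randomness. Our algorithms always show two distinct arms. Our lower bounds also allow the assistant to show one arm twice.

**Environment.** An *oblivious* environment is a fixed sequence $\mu_1,\dots,\mu_T$. In an *adaptive* environment, $\mu_t$ may depend on earlier rounds and on randomness shared with the human. It may not depend on the assistant's round-$t$ coins or on $U_t$. An *instance* is an environment together with a human.

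**Definition 1 (Human Regret).** The regret of an assistant on an instance is the pseudo-regret
$$R(T)=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\big(\mu_t(i)-\mu_t(i_t)\big).$$

### 3.3 The Human Model

Throughout, $g:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $g(1)\ge10$. The last condition allows a constant number of changes of mind. For an integer $m\ge1$, put $\gamma(m)=g(m)/m$. Then $\gamma$ is nonincreasing, $\gamma(m)\ge1/m$, and
$$g(x)\le\gamma(m)\,(m+x)\qquad\text{for all }x\ge0.\tag{1}$$

Let $N_e$ be the number of times the pair $e$ is shown. Let $p_t^-$ be the human's probability at the previous showing of $S_t$, or $1/2$ if there was none.

**Definition 2 ($g$-Steadiness).** An instance is *$g$-steady* if, for every assistant, every pair $e$ of distinct arms and every $i\in e$,
$$\mathbb E\sum_{t:S_t=e}\big(\mu_t(i)-\mu_t(i_t)\big)\le g(\mathbb EN_e)
\qquad\text{and}\qquad
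\mathbb E\sum_{t:S_t=e}|p_t-p_t^-|\le g(\mathbb EN_e).$$
We call the two sums her *regret* and her *movement* on $e$.

The first condition is the in-expectation form of the $g$-rationality of Bedaywi et al. By Jensen's inequality, both conditions follow from bounds of $g(N_e)$ that hold on every run. Appendix C proves the following.

**Proposition 1.** A human who runs a separate copy of EXP3 on each pair, with learning rate $n^{-1/2}$ at its $n$th showing, is $10\sqrt n$-steady in every environment.

## 4 Horizon-Optimal Assistant Algorithms

Section 4.1 converts pairwise guarantees into guarantees for the nodes of a bracket. Sections 4.2 and 4.3 give two ways to run the bracket with one match per round. Section 4.4 states the matching lower bounds.

### 4.1 A Fixed Bracket Gives Each Pair One Role

Let $D=\lceil\log_2K\rceil$. Fix a tree of depth at most $D$ whose leaves are the arms and whose internal nodes have two children. The root has depth $0$. For an internal node $v$, let $\mathcal P_v$ be the set of pairs with one arm below each child of $v$. These sets partition the pairs.

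Fix an integer $m\ge1$, and write
$$\gamma=\gamma(m),\qquad n_d=m\,4^{D-d}.$$
A node of depth $d$ has $m|\mathcal P_v|\le n_d$. Moreover,
$$\sum_{d\ge1}2^dn_d\le n_0\le4K^2m.\tag{2}$$

**Observation 1 (The Human Has No Regret Between Subtrees).** Let $v$ have depth $d$, and let $c$ be one of its children. For $S_t\in\mathcal P_v$, let $S_t^c$ be the arm of $S_t$ below $c$. Suppose that pairs in $\mathcal P_v$ are shown at most $N$ times in total in expectation, where $N\ge n_d$. On a $g$-steady instance,
$$\mathbb E\sum_{t:S_t\in\mathcal P_v}\big(\mu_t(S_t^c)-\mu_t(i_t)\big)\le2\gamma N,\qquad
\mathbb E\sum_{t:S_t\in\mathcal P_v}|p_t-p_t^-|\le2\gamma N.$$

*Proof.* The arm $S_t^c$ is the same at every showing of a given pair, so Definition 2 applies pair by pair. By (1), $\sum_{e\in\mathcal P_v}g(\mathbb EN_e)\le\gamma(m|\mathcal P_v|+N)\le 2\gamma N$. ∎

Both algorithms maintain a *representative* $X_t(v)$, which is an arm below $v$. A leaf represents itself. To *play* an internal node is to show the representatives of its two children.

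### 4.2 Oblivious Adversaries: Reusing Recent Winners

The first assistant mostly plays the root. It occasionally plays each other node, and keeps the winner as that node's representative for the next block of time. Deeper nodes have fewer pairs and are played less often.

**Algorithm 1** (parameter $m$)

1. Set $L=\lfloor T/n_0\rfloor$ and $T'=n_0L$. Assume $L\ge D$; otherwise play arbitrarily. For each $d$, split $[T']$ into $n_d$ consecutive *depth-$d$ blocks* of length $B_d=4^dL$. Call the depth-$0$ blocks *frames*.
2. At the start of each depth-$d$ block, for $1\le d<D$, assign the internal nodes of depth $d$ to distinct frames of the block, uniformly at random.
3. At the start of each frame, assign the depths $1,\dots,D-1$ to distinct rounds of the frame, uniformly at random.
4. Play each non-root internal node in its assigned frame, at the round assigned to its depth. Call this a *probe*. In all other rounds, play the root.
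5. Throughout a block, $X_t(v)$ is the winner of $v$'s probe in its previous block. In the first block it is any arm below $v$. After round $T'$, keep the representatives fixed.

No two probes collide. The time of each probe is uniform on its block and independent of the history before that block.

**Theorem 4.1 (Oblivious Upper Bound).** For every $m$, every $g$ and every $g$-steady instance with an oblivious environment, Algorithm 1 achieves
$$R(T)=O\big(K^2m\log K+T\gamma(m)\log^2K\big).$$
For $g(n)=10\sqrt n$, the choice $m=\lceil(T/K^2)^{2/3}\rceil$ gives $O(K^{2/3}T^{2/3}\log^2K)$.

The algorithm does not use $g$. For fixed $K$, this one choice of $m$ gives sublinear regret for every sublinear $g$.

### 4.3 Adaptive Adversaries: Simulating the Bracket

An adaptive adversary can see a stored winner and lower its reward. The second assistant instead forecasts the human's choice probabilities and draws new representatives in every round.

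**Algorithm 2** (integer parameters $m,w\ge1$)

Assume $T\ge2n_0$; otherwise play arbitrarily. Give each non-root internal node of depth $d$ the probability $\pi_v=n_d/T$, and give the remaining probability to the root. In round $t$:

1. For each pair $e$, let $q_t(e)$ be the fraction of its last $w$ showings won by its lower-indexed arm. Use $1/2$ if there have been fewer than $w$ showings.
2. Simulate the whole bracket with fresh coins, deciding a match $e$ with probability $q_t(e)$. Let $X_t(v)$ be the simulated winner at $v$.
3. Independently draw a node $V_t\sim\pi$ and play it.

**Theorem 4.2 (Adaptive Upper Bound).** On every $g$-steady instance, Algorithm 2 with $w=\lceil\gamma(m)^{-2/3}\rceil$ achieves
$$R(T)=O\big(K^2m+T\gamma(m)^{1/3}\log K\big).$$
For $g(n)=10\sqrt n$, the choice $m=\lceil(T/K^2)^{6/7}\rceil$ gives $O(K^{2/7}T^{6/7}\log K)$.

Both upper bounds are proved in Appendix B.

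### 4.4 Matching Lower Bounds

The following results, proved in Appendix A, hold for randomized assistants that know $g$.

**Theorem 4.3 (Oblivious Lower Bound).** There is a universal $c>0$ with the following property. Let $K\ge3$, and let $m\ge1$ be an integer with $m\le cT\min\{1,\gamma(m)\}$. Every assistant has $R(T)\ge cm$ on some oblivious instance of each of these two kinds:

- **(a)** On every run and every pair, the human's regret is at most $g(N_e)$ and her movement is at most $5$. The mean rewards change at most three times.
- **(b)** On every run and every pair, her regret is at most $0$ and her movement is at most $g(N_e)$.

Both kinds of instance are $g$-steady. So each of the two budgets forces the lower bound on its own.

**Theorem 4.4 (Adaptive Lower Bound).** Let $K\ge3$ and let $T$ exceed a universal constant. Every assistant has $R(T)=\Omega(T^{6/7})$ on some $10\sqrt n$-steady instance with an adaptive environment. The human meets both of her bounds on every run.

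**Corollary 1 (Minimax Rates).** Fix $K\ge3$. For $T$ above a universal constant, and up to factors depending only on $K$, the minimax regret over oblivious $g$-steady instances is
$$\min\Big\{T,\ \min_{m\ge1}\big(m+T\gamma(m)\big)\Big\}.$$
For $g(n)=10\sqrt n$ this is $\Theta(T^{2/3})$, and the minimax regret over adaptive instances is $\Theta(T^{6/7})$. Against either adversary, sublinear regret is achievable if and only if $g(n)=o(n)$.

*Proof.* Take the largest $m$ allowed in Theorem 4.3. Then $m+1>cT\min\{1,\gamma(m+1)\}$, so the displayed quantity is $O(m)$. This matches Theorem 4.1 and the trivial bound $T$. Theorems 4.2 and 4.4 give the adaptive rate. If $\gamma(m)\to0$, both upper bounds are $o(T)$ at $m=\lceil\sqrt T\rceil$. Otherwise $\gamma$ is bounded below and the displayed quantity is linear in $T$. ∎

## 5 Discussion

A steady human's robustness to changing rewards can be extended from pairs to all $K$ arms by an assistant that sees only her choices. Unlike in the i.i.d. case, this costs a polynomial factor in $T$, and the factor depends on whether the adversary can react to those choices.

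The results have limits. They concern pseudo-regret against the best fixed arm. Our lower bounds use only three nontrivial arms, so the optimal dependence on $K$ is open. The adaptive lower bound is proved only for square-root $g$. The optimal rates require tuning to $g$, and Remark 1 shows that this is unavoidable in the oblivious case. Finally, the humans in our lower bounds know the mean rewards, as in Bedaywi et al. [2026]. A particular known learning algorithm may admit better rates.

## References

K. Abdel Sadek, M. Bedaywi, R. Gould, and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

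B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

M. Bedaywi, C. Laidlaw, A. Tripp, and N. Haghtalab. Assistive dueling bandits: No-regret algorithms for assisting no-regret users. *NeurIPS*, 2026.

A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. *ALT*, 2009.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

L. Chan, D. Hadfield-Menell, S. Srinivasa, and A. Dragan. The assistive multi-armed bandit. *HRI*, 2019.

P. Gajane, T. Urvoy, and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*, 2015.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.

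A. Saha, T. Koren, and Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.

F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. Learning from a learning user for optimal recommendations. arXiv:2202.01879, 2022.

## A Lower Bounds

Label three arms $0,1,2$, with arithmetic modulo $3$. All other arms always have reward $0$, and so does any arm whose reward is not specified.

Each proof defines one *script* for the human and several *worlds*, that is, environments. The *scripted run* is the interaction of the assistant with a human who always follows the script. We use the same random seeds in every world. A world therefore reproduces the scripted run for as long as its human follows the script.

### A.1 Proof of Theorem 4.3(a)

Let $\ell=\lfloor T/4\rfloor$ and $\varepsilon=\min\{1,\gamma(m)\}$. Phases $0,1,2$ last $\ell$ rounds each, and a *final phase* takes the remaining rounds.

**The script.** In phase $k$, choose according to the ranking $k\succ k+2\succ k+1$. In the final phase, choose $k$ over $k+1$ for every $k$, which is a cycle. Arms $0,1,2$ beat all other arms, and the remaining pairs are decided by index.

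**The worlds.** For each $k$ there are three.

| World | Rewards in phase $k$ | Rewards in the final phase | Arm optimal in every round |
|---|---|---|---|
| $\mathsf A_k$ | $\mu(k)=1$ | all zero | $k$ |
| $\mathsf B_k$ | $\mu(k+1)=\varepsilon$ | all zero | $k+1$ |
| $\mathsf C_k$ | $\mu(k)=\mu(k+2)=1$ | $\mu(k+1)=\mu(k+2)=m/(2T)$ | $k+2$ |

Regret against the arm in the last column is nonnegative on every run.

**The human.** She follows the script until doing so would raise her regret on the shown pair above $g$ of its number of showings. From then on she picks the arm of higher current mean, breaking ties by index. Such choices never increase regret, so her regret is at most $g(N_e)$. Her choice on a pair is constant on each of at most five time intervals, so her movement is at most $5$.

**Three cases.** In the scripted run, let $\alpha_k$ count the rounds of phase $k$ whose menu omits $k$. Let $\beta_k$ count the showings of $\{k,k+1\}$ in phase $k$.

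*Case A: some $\alpha_k\ge m$.* In $\mathsf A_k$ the script always picks a best arm of the menu, so the human never leaves it. The regret is at least $m$.

*Case B: every $\alpha_j<m$, and some $\beta_k<m$.* Each pair containing $k+1$ is shown fewer than $m$ times in phase $k$. After $x$ of these showings, her regret on it in $\mathsf B_k$ is at most $\varepsilon x\le g(x)$. So she never leaves the script. She chooses $k$ in at least $\ell-m$ rounds of phase $k$, and the regret is at least $\varepsilon(\ell-m)$. For small $c$ this is at least $m$.

*Case C: every $\beta_j\ge m$.* Every arm lies outside $\{k+1,k+2\}$ for some $k$. Hence, for some $k$, the chosen arm lies outside this set in at least a third of the final phase.

In $\mathsf C_k$, the script errs only on $\{k,k+1\}$ in the final phase, and these errors cost at most $m/2$ in total. Her regret against $k+1$ on this pair was at most $-m$ after phase $k$. Thus her regret is never positive, and she never leaves the script. The regret against arm $k+2$ is at least $\frac m{2T}\cdot\frac T{12}=\frac m{24}$.

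On every seed, one of the nine worlds has regret at least $m/24$ and none has negative regret. Some world therefore has expected regret at least $m/216$. ∎

**Remark 1 (Optimal Tuning Requires $g$).** Suppose an assistant has regret at most $C\sqrt T$ on all oblivious instances that are steady for $g\equiv10$. Take $m=\lceil288C\sqrt T\rceil$, and use this constant budget in the six worlds $\mathsf A_k,\mathsf C_k$. Cases A and C then have total probability at most $1/2$. Case B gives regret $\Omega_C(T^{3/4})$ for $g(n)=10\sqrt n$. So no assistant attains the rates of Corollary 1 for both functions.

### A.2 Proof of Theorem 4.3(b)

Mark each round of phases $0,1,2$ as a *burst*, independently with probability $\rho=\varepsilon/200$. In $\mathsf A_k$ and $\mathsf C_k$, set all rewards to zero at bursts. In $\mathsf B_k$, arm $k+1$ now has reward $1$ at the bursts of phase $k$, and all other rewards are zero.

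**The script.** Consider either pair $\{k+1,k\}$ or $\{k+1,k+2\}$ in phase $k$. Let $Z_x$ count the bursts among its first $x$ showings in that phase. The script makes an *exception* and picks $k+1$ at showing $x$ if that showing is a burst, $x\le m$, and $Z_x\le\varepsilon x/8$. It is otherwise unchanged.

**The human.** She leaves the script when following it would make her regret on a pair positive. She then makes the same choices as in part (a), which are still optimal within each menu. So her regret is at most $0$.

Since $\varepsilon x\le g(x)$ for $x\le m$, a pair has at most $g(N_e)/8$ exceptions in each of at most two phases. Each exception adds at most $2$ to her movement. On any pair that is shown, her movement is thus at most $5+g(N_e)/2\le g(N_e)$. Both bounds hold for every pattern of bursts and every assistant.

**A good event.** In the scripted run, $S_t$ is chosen independently of whether $t$ is a burst. The burst indicators at successive showings of a pair are therefore i.i.d.; extend them by independent coins after the last showing. We require three things.

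1. For all six combinations of phase and pair, $Z_x\le\varepsilon x/8$ for every $x$. By Doob's inequality for the reversed martingale $Z_x/x$, each combination fails with probability at most $8\rho/\varepsilon=0.04$.
2. For each $k$, at most $m/2$ of the first $m$ rounds of phase $k$ that omit $k$ are bursts. By Markov's inequality, each fails with probability at most $0.01$.
3. Each of the three phases has at least $3m$ bursts. The count is binomial with mean $\rho\ell\ge m/(1000c)$. For small $c$, Chebyshev's inequality bounds each failure probability by $0.01$.

All three hold with probability at least $1/2$. Suppose they do.

- In Case A, the script is always optimal in $\mathsf A_k$, and the regret is at least $m/2$.
- In Case B, the script picks $k+1$ at every burst of phase $k$ where it is offered, so the human follows it in $\mathsf B_k$. That arm is offered at most $\alpha_k+\beta_k<2m$ times in the phase, so the regret is at least $m$.
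- In Case C, she earns credit at least $m-Z_m\ge m/2$ on $\{k,k+1\}$. This covers the final phase, and the regret in $\mathsf C_k$ is at least $m/24$.

Averaging gives a world and a fixed pattern of bursts with expected regret at least $m/432$. ∎

### A.3 Proof of Theorem 4.4

We first construct reward noise that the human can profit from with little movement, although it has mean zero given her past choices.

Split the positive integers into consecutive blocks, where block $b$ has length $L_b=\lceil\sqrt b\rceil$. If $n$ lies in block $b=b(n)$, then $b^{3/2}/4\le n\le2b^{3/2}$. Let $a_b=1/(8\sqrt{L_b})$, and let $s_1,s_2,\dots$ be independent uniform signs. Given the signs, draw independent variables
$$y_n\sim\mathrm{Bernoulli}\big(\tfrac12+a_{b(n)}s_{b(n)}\big).$$
Let $\mathcal G_n$ be generated by $y_1,\dots,y_{n-1}$ and $s_1,\dots,s_{b(n)-1}$. Define
$$x_n=\tfrac12\big(s_{b(n)}-\mathbb E[s_{b(n)}\mid\mathcal G_n]\big),\qquad G_n=\min_{z\in\{0,1\}}\sum_{j\le n}x_j(y_j-z).$$
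Then $|x_n|\le1$ and
$$\mathbb E[x_n\mid\mathcal G_n]=0,\qquad \mathbb E[x_ny_n\mid\mathcal G_n]=\tfrac12a_{b(n)}\operatorname{Var}(s_{b(n)}\mid\mathcal G_n)\le a_{b(n)}.\tag{3}$$
Up to index $n$, the Bernoulli parameter moves by at most
$$2\sum_{j\le b(n)}a_j\le b(n)^{3/4}/3\le\sqrt n.\tag{4}$$

**Lemma 1 (Hidden Credit).** There are constants $0<c_1\le1$ and $C_1\ge4$, and a decreasing sequence of events "$n$ is *live*" belonging to $\mathcal G_n$, such that:

1. $G_n\ge c_1n^{5/6}-C_1$ whenever $n$ is live;
2. with probability at least $5/6$, every $n$ is live.

*Proof.* The KL divergence between $\mathrm{Bernoulli}(\frac12+a_b)$ and $\mathrm{Bernoulli}(\frac12-a_b)$ is at most $32a_b^2$. For $n$ in block $b$, the quantity $\mathbb E|\mathbb E[s_b\mid\mathcal G_n]|$ is the total variation distance between the two laws of the block's earlier samples. By Pinsker's inequality it is at most $4a_b\sqrt{L_b}=1/2$. Hence $\mathbb E\operatorname{Var}(s_b\mid\mathcal G_n)\ge1/2$.

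Fix $z$. The sums of $x_j(y_j-z)$ over different blocks are independent. The sum over block $b$ has absolute value at most $L_b\le2\sqrt b$. By (3), its mean is at least $L_ba_b/4\ge b^{1/4}/32$.

The total over the first $b$ blocks therefore has mean at least $b^{5/4}/40$. By Hoeffding's inequality, it is below $b^{5/4}/80$ with probability at most $\exp(-\Omega(\sqrt b))$. These probabilities are summable. So there is a constant $C>0$ such that, with probability at least $5/6$, we have $G\ge b^{5/4}/80-C$ at the end of every block $b$.

Call $n$ live if this inequality holds for all blocks before $b(n)$. For live $n$ in block $b$,
$$G_n\ge(b-1)^{5/4}/80-C-L_b.$$
The first claim follows from $n\le2b^{3/2}$. ∎

Set
$$m=\lceil T^{6/7}\rceil,\qquad\lambda=1/C_1,\qquad\varepsilon=\lambda c_1m^{-1/6},\qquad\ell=\lfloor T/7\rfloor.$$
Place three *warm-ups* of length $\ell$ before the four phases of Section A.1, which now use these values of $m,\varepsilon,\ell$.

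**The script.** In warm-up $k$, arms $k$ and $k+1$ beat all others. At the $n$th showing of $\{k,k+1\}$ in this warm-up, the script picks $k$ with probability $\frac12+a_{b(n)}s_{b(n)}$, and $y_n$ is the indicator that it does. The remaining pairs are decided by index. Each warm-up uses an independent copy of the process, whose signs are shared by the human and the environment.

**The worlds.** For a round $t$ of warm-up $k$, let $n(t)-1$ be the number of earlier showings of $\{k,k+1\}$ in that warm-up. If the warm-up is *active*, then
$$\mu_t(k)=\tfrac12+\lambda x_{n(t)}\mathbf 1\{n(t)\text{ is live}\},\qquad\mu_t(k+1)=\tfrac12.$$
Otherwise all its rewards are zero. There are fifteen worlds.

- $\mathsf A_k$ and $\mathsf C_k$ are as in Section A.1, with no active warm-up.
- $\mathsf B_k$ is as in Section A.1, with warm-ups $k$ and $k+1$ active.
- $\mathsf H_{k,j}$, for $j\in\{k,k+1\}$, has warm-up $k$ active and zero rewards elsewhere. In that warm-up, arm $j$ receives a bonus $\varepsilon$ while $n(t)$ is live and at most $m$.

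All rewards lie in $[0,1]$, and $\mu_t$ does not depend on $S_t$.

**The human.** She follows the script throughout the warm-ups. Afterwards she uses the rule of Section A.1, with $g(n)=10\sqrt n$.

During warm-up $k$, the script is optimal on every pair other than $\{k,k+1\}$. Suppose the warm-up is active and this pair has had $n$ live showings. The noise contributes at most
$$-\lambda G_n\le1-\lambda c_1n^{5/6}\tag{5}$$
to her regret against either arm. The bonus contributes at most $\varepsilon\min\{n,m\}\le\lambda c_1n^{5/6}$. So her regret on every pair stays at most $1$ during the warm-ups, and her rule enforces the budget afterwards.

The seven periods and her possible departure from the script divide time into at most eight intervals. By (4), her movement on a pair that is shown is at most $8+\sqrt{N_e}\le10\sqrt{N_e}$.

**The noise barely helps the assistant.** Call the rewards without the terms $\lambda x_{n(t)}$ the *base* rewards. In each world, one arm $i^*$ maximizes the base reward in every round. It is $k$, $k+1$, $k+2$ and $j$ in $\mathsf A_k$, $\mathsf B_k$, $\mathsf C_k$ and $\mathsf H_{k,j}$, respectively. Base regret against $i^*$ is thus always nonnegative.

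In an active warm-up $k$, the noise adds to this regret
$$\lambda\sum_t x_{n(t)}\mathbf 1\{n(t)\text{ is live}\}\big(\mathbf 1\{i^*=k\}-\mathbf 1\{i_t=k\}\big).$$
Condition on the assistant's seed and on the other two copies of the process. The event $\{n(t)=n\}$ belongs to $\mathcal G_n$. On this event $S_t$ is $\mathcal G_n$-measurable, and so is $i_t$ unless $S_t=\{k,k+1\}$.

By (3), rounds with any other menu contribute zero in expectation, and the $n$th showing of $\{k,k+1\}$ contributes at least $-a_{b(n)}$. Since $a_{b(n)}=O(n^{-1/6})$, in every world
$$R(T)\ge\mathbb E[\text{base regret}]-O(T^{5/6}).\tag{6}$$

**Some world has large base regret.** With probability at least $1/2$, every index in all three copies is live. Consider the scripted run on this event.

Suppose that some pair $\{k,k+1\}$ is shown fewer than $m$ times in warm-up $k$. One of its arms, $j$, is chosen in at most half of that warm-up. In $\mathsf H_{k,j}$ the bonus lasts for the entire warm-up, so the base regret is at least $\varepsilon\ell/2$.

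Otherwise, apply the three cases of Section A.1. Cases A and C give base regret at least $m$ and $m/42$, since the final phase has at least $T/7$ rounds.

For Case B, consider $\mathsf B_k$. By (5), both $\{k,k+1\}$ and $\{k+1,k+2\}$ finish the warm-ups with regret at most $1-\varepsilon m$. Phase $k$ adds less than $\varepsilon m$ to each, and the script is optimal on all other pairs. So the human never leaves the script, and the base regret is at least $\varepsilon(\ell-m)$.

All of these quantities are $\Omega(T^{6/7})$. One of the fifteen worlds therefore has expected base regret $\Omega(T^{6/7})$. Since $5/6<6/7$, inequality (6) completes the proof. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

If $L<D$, then $T<Dn_0$ and the bound is trivial. Assume $L\ge D$.

**Lemma 2 (Reusing Winners Is Cheap).** For every non-root internal node $v$ and each child $c$ of $v$,
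$$\mathbb E\sum_{t\le T'}\big(\mu_t(X_t(c))-\mu_t(X_t(v))\big)\le35D\gamma T.$$

*Proof.* Let $v$ have depth $d$. For its $n$th block, let $\tau_n$ be the probe time, $W_n$ the winner, and $\bar\mu_n$ the average of $\mu_t$ over the block. Let $W_0$ be the initial representative.

The arm $X_t(c)$ is constant on this block and is determined before it starts. Since $\tau_n$ is uniform and the rewards are fixed, the left side of the lemma equals
$$B_d\sum_{n=1}^{n_d}\mathbb E\big[\mu_{\tau_n}(X_{\tau_n}(c))-\mu_{\tau_n}(W_n)\big]+B_d\sum_{n=1}^{n_d}\delta_n,\tag{7}$$
where $\delta_n=\mathbb E\mu_{\tau_n}(W_n)-\mathbb E\bar\mu_n(W_{n-1})$. By Observation 1, the first term is at most $2\gamma n_dB_d\le2\gamma T$.

The indices $n\le4^{D-d}$ contribute at most $n_d/m\le\gamma n_d$ to $\sum_n\delta_n$. Fix $n>4^{D-d}$.

**Step 1: consecutive winners share their older matches.** Let $\varphi(x)=\lfloor(x-1)/4\rfloor$. Probe number $x$ of a node uses the winners of probe number $\varphi(x)$ of its internal children. The children's block $\varphi(x)$ ends before the node's block $x$ begins. Block $x$ ends at most one child-block length after block $\varphi(x)$ ends.

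Thus $W_n$ wins a knockout tournament in which each internal node $k$ levels below $v$ uses its probe number $\varphi^k(n)$. Call this *tournament $n$*. All indices in tournaments $n$ and $n-1$ are positive, because $\varphi^k(x)\ge1$ whenever $x\ge(4^{k+1}-1)/3$.

The difference $\varphi^k(n)-\varphi^k(n-1)$ is $0$ or $1$. Let $\kappa$ be the largest $k\le D-d-1$ for which it is $1$. Let $\sigma$ be the first round of block $\varphi^\kappa(n-1)$ at depth $d+\kappa$. Let $J_n$ be the interval from $\sigma$ to the end of $v$'s block $n$.

Matches more than $\kappa$ levels below $v$ are common to the two tournaments and take place before $\sigma$. All their other matches take place in $J_n$. Also,
$$|J_n|\le2B_{d+\kappa}+\sum_{k=1}^{\kappa}B_{d+k}\le4B_{d+\kappa}.\tag{8}$$

**Step 2: freeze the human.** Let $p^\circ(e)$ be her probability at the last showing of $e$ before $\sigma$, or $1/2$ if there was none. *Replay* each of the two tournaments as follows. Keep the matches played before $\sigma$. For a match played at a round $s\ge\sigma$, let $e$ be its two contestants in the replay, and decide it by comparing $U_s$ with $p^\circ(e)$. Call the replay winners $\tilde W_n$ and $\tilde W_{n-1}$.

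Condition on the history before $\sigma$ and on the entire probe schedule. The variables $U_s$ for $s\ge\sigma$ remain independent and uniform. The two replays have the same inputs and use the same probabilities. Their winners therefore have the same conditional law $Q$, which depends only on the history before $\sigma$. Given that history, $\tau_n$ is uniform on its block. Hence
$$\mathbb E\mu_{\tau_n}(\tilde W_n)=\mathbb E\langle Q,\bar\mu_n\rangle=\mathbb E\bar\mu_n(\tilde W_{n-1}).$$

If a replay has a different winner from the real tournament, then some match has the same contestants in both but a different outcome. At its round $s$, the variable $U_s$ lies between $p_s$ and $p^\circ(S_s)$. This has conditional probability $|p_s-p^\circ(S_s)|$, which is at most her movement on the pair $S_s$ during $J_n$.

Different matches of one tournament use different pairs. Let $M(J)$ denote her total movement during an interval $J$ on pairs of arms below $v$. A union bound shows that each replay changes the winner with probability at most $\mathbb EM(J_n)$. Therefore $\delta_n\le2\,\mathbb EM(J_n)$.

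**Step 3: sum over the intervals.** Distinct indices $n$ with the same $\kappa$ have distinct values of $\varphi^\kappa(n-1)$, because $\varphi^\kappa$ is nondecreasing and increases at each such $n$. Their intervals start at distinct block boundaries of depth $d+\kappa$. By (8), each round lies in at most four of them. So each round lies in at most $4D$ intervals in total.

There are at most $2^k$ internal nodes $k$ levels below $v$, and each is played $n_{d+k}$ times. Observation 1 gives
$$\mathbb EM([T'])\le\sum_{k\ge0}2^k\cdot2\gamma n_{d+k}\le4\gamma n_d.$$
Hence $\sum_n\delta_n\le(32D+1)\gamma n_d$. Substituting into (7) proves the lemma. ∎

Fix an arm $i^*$, and let $v_0,\dots,v_r=i^*$ be the path to it from the root. Then
$$\mu_t(i^*)-\mu_t(i_t)=\big[\mu_t(X_t(v_1))-\mu_t(i_t)\big]+\sum_{j=1}^{r-1}\big[\mu_t(X_t(v_{j+1}))-\mu_t(X_t(v_j))\big].$$
By Observation 1, the first bracket has expected sum at most $2\gamma T$ over all rounds in which the root is played. By (2) there are at most $n_0$ probes, and fewer than $n_0$ rounds follow $T'$. So its expected sum over $t\le T'$ is at most $2\gamma T+2n_0$.

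Lemma 2 bounds the other brackets, and the rounds after $T'$ add regret at most $n_0$. Thus $R(T)\le3n_0+35D^2\gamma T$. The square-root case follows by substitution when $T\ge K^2$, and from $R(T)\le T$ otherwise. ∎

### B.2 Proof of Theorem 4.2

We may assume $T\ge2n_0$ and $\gamma\le1$, since otherwise the bound is trivial. By (2), the root has probability at least $1/2$. So every internal node $v$ of depth $d$ satisfies $\pi_vT\ge n_d$, and Observation 1 applies with $N=\pi_vT$.

**Lemma 3 (Forecast Error).** For every internal node $v$,
$$\mathbb E\sum_{t:V_t=v}|p_t-q_t(S_t)|\le\pi_vT\big(3w\gamma+w^{-1/2}\big).$$

*Proof.* Fix $e\in\mathcal P_v$, and index $p$ and $q$ by the showings of $e$. Let $y_n$ indicate that its lower-indexed arm wins showing $n$. The first $w$ showings contribute at most $w$. For $n>w$,
$$|q_n-p_n|\le\Big|\frac1w\sum_{j=n-w}^{n-1}(y_j-p_j)\Big|+\sum_{j=n-w+1}^{n}|p_j-p_{j-1}|.$$
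The second terms sum to at most $w$ times her movement on $e$.

For the first terms, set $y_j-p_j=0$ when $j>N_e$. These are martingale differences with conditional variance at most $1$. The event $\{N_e\ge n-w\}$ is determined before the choice at showing $n-w$. By the conditional Cauchy–Schwarz inequality, the first term has expectation at most $\Pr(N_e\ge n-w)/\sqrt w$. Summing over $n>w$ gives $\mathbb EN_e/\sqrt w$.

Now sum over $e\in\mathcal P_v$, using Observation 1 and $|\mathcal P_v|\le\gamma m|\mathcal P_v|\le\gamma\pi_vT$. ∎

Let $c$ be a child of an internal node $v$. The node $V_t$ is independent of $\mu_t$ and of the simulation. Therefore
$$\pi_v\,\mathbb E\big[\mu_t(X_t(c))-\mu_t(X_t(v))\big]=\mathbb E\Big[\mathbf 1\{V_t=v\}\big(\mu_t(S_t^c)-\mu_t(X_t(v))\big)\Big].$$
When $V_t=v$, both $X_t(v)$ and $i_t$ are drawn from $S_t$ with fresh coins, with probabilities $q_t(S_t)$ and $p_t$. Hence
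$$\mathbb E\Big[\mathbf 1\{V_t=v\}\big(\mu_t(i_t)-\mu_t(X_t(v))\big)\Big]$$
is at most $\mathbb E\big[\mathbf 1\{V_t=v\}\,|p_t-q_t(S_t)|\big]$ in absolute value. Sum over $t$, apply Observation 1 and Lemma 3, and divide by $\pi_v$:
$$\mathbb E\sum_{t=1}^T\big(\mu_t(X_t(c))-\mu_t(X_t(v))\big)\le T\big(5w\gamma+w^{-1/2}\big).\tag{9}$$

Nodes other than the root are played at most $n_0$ times in expectation. The same comparison at the root therefore gives
$$\mathbb E\sum_{t=1}^T\big(\mu_t(X_t(\mathrm{root}))-\mu_t(i_t)\big)\le n_0+T\big(3w\gamma+w^{-1/2}\big).$$
Adding (9) along the path from the root to any arm yields
$$R(T)\le n_0+(D+1)\,T\big(5w\gamma+w^{-1/2}\big).$$
With $w=\lceil\gamma^{-2/3}\rceil$, this is $O(K^2m+T\gamma^{1/3}\log K)$. The square-root case again follows by substitution when $T\ge K^2$, and from $R(T)\le T$ otherwise. ∎

## C Proof of Proposition 1

Fix a pair that is shown $N$ times, and let $\eta_n=n^{-1/2}$. At showing $n$, EXP3 picks arm $i$ with probability
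$$p_n(i)\propto\exp\Big(-\eta_n\sum_{j<n}\hat\ell_j(i)\Big),\qquad\hat\ell_j(i)=\frac{(1-r_j)\mathbf 1\{i_j=i\}}{p_j(i)},$$
where $r_j$ is the reward received at showing $j$.

**Regret.** The standard analysis [Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1] gives, on every run and for each arm $i$ of the pair,
$$\sum_{n\le N}\big(1-r_n-\hat\ell_n(i)\big)\le\frac{\ln2}{\eta_N}+\sum_{n\le N}\frac{\eta_n}{2p_n(i_n)}.$$
Whether showing $n$ occurs is decided before its choice is made. The estimates are conditionally unbiased, and $1/p_n(i_n)$ has conditional mean $2$. Her expected regret is therefore at most $(\ln2+2)\,\mathbb E\sqrt N$.

**Movement.** At a fixed rate $\eta_n$, an update lowers the chosen arm's probability from $p$ to at least $pe^{-\eta_n/p}\ge p-\eta_n$.

Changing the rate multiplies the log-odds $z$ by $\eta_{n+1}/\eta_n$. The logistic function $f$ satisfies $|zf'(z)|\le1$, so this moves the probability by at most $\ln(\eta_n/\eta_{n+1})\le\eta_n$. The total movement is at most $2\sum_{n\le N}\eta_n\le4\sqrt N$.

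Jensen's inequality now gives both conditions of Definition 2. ∎
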